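\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{property}[theorem]{Property}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathcal{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\T}{\mathfrak{T}}
\newcommand{\vars}[1]{\mathrm{vars}(#1)}
\newcommand{\atoms}[1]{\mathrm{atoms}(#1)}
\newcommand{\body}[1]{\mathrm{body}(#1)}
\newcommand{\fr}[1]{\mathrm{fr}(#1)}
\newcommand{\dec}[1]{\mathrm{dec}(#1)}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\gbts}{\textit{gbts}\xspace}
\newcommand{\NP}{\textup{\textsc{NP}}\xspace}
\newcommand{\ExpTime}{\textup{\textsc{ExpTime}}\xspace}
\newcommand{\TwoExp}{\textup{\textsc{2ExpTime}}\xspace}
\newcommand{\BCQ}{\textup{\textsc{BCQ-Entailment}}\xspace}

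\title{Query Answering for Greedy Sets of Existential Rules:\\
A Short Proof by Bounded Rule Composition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Existential rules express ontological knowledge to be taken into account when querying data. Greedy bounded-treewidth sets (\gbts) of such rules include guarded rules and their main generalizations. Rudolph, Thomazo, Baget and Mugnier proved that Boolean conjunctive query entailment under \gbts is \TwoExp-complete for combined complexity, even with bounded predicate arity, \ExpTime-complete for data complexity, and \NP-complete for query complexity. We give a short proof of this theorem. First, we close a \gbts rule set under composition, keeping only the rules below a size bound that depends on the knowledge base. We show that an entailed query with $q$ atoms then follows by at most $2q$ rule applications. All three upper bounds are obtained from this statement by counting. Secondly, we show that reification preserves \gbts, so that hardness for arity two follows from the known hardness of weakly guarded rules of unbounded arity.
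\end{abstract}

\section{Introduction}

In ontology-based query answering, a query is posed to a knowledge base, which consists of data and of general knowledge about the domain. This knowledge is often expressed by \emph{existential rules}, known in databases as tuple-generating dependencies. These rules may assert the existence of new individuals. Forward chaining therefore need not halt, and query entailment is undecidable \citep{bv81}.

Many decidable classes, such as guarded and weakly guarded rules \citep{cgk13}, produce tree-like facts. \emph{Greedy bounded-treewidth sets} (\gbts) capture a common reason for this: whenever a rule is applied, the invented individuals that it passes from its body to its head already occur together in the output of a single earlier application \citep{bmrt11}. The main theorem of \citet{rtbm14}, which builds on \citet{tbmr12}, determines the complexity of query entailment for this class (Table~\ref{tab}). Its upper bounds rest on the PatSat algorithm. PatSat saturates two kinds of rules on abstract patterns, builds from them a finite blocked tree, and evaluates the query on that tree through a generalized notion of homomorphism.

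\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
\textbf{Complexity measure} & \textbf{Complete for} & \textbf{Size bound $N$}\\
\hline\hline
combined (arity bounded or not) & \TwoExp & exponential\\ \hline
data & \ExpTime & polynomial\\ \hline
query & \NP & constant\\ \hline
\end{tabular}
\caption{Query entailment under \gbts, and the size of the rules used in our proof.}
\label{tab}
\end{table}

The aim of this paper is to prove the same theorem with a single operation, the composition of existential rules.

\begin{example}
Let $R_1 = p(x) \to \exists y\,(r(x,y) \wedge p(y))$ and $R_2 = r(x,y) \wedge r(y,z) \to s(x)$. Two applications of $R_1$ are summarized by the rule $p(x) \to \exists y \exists z\,(r(x,y) \wedge r(y,z))$. Composing this rule with $R_2$ gives $p(x) \to s(x)$. The last rule obtains in one step what forward chaining learns about $x$ only after a detour through invented individuals.
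\end{example}

Our contribution has two parts. First, we close the rule set under such compositions, keeping only the rules whose body and head have at most $N$ atoms each, for an explicit $N$ that depends on the knowledge base. We prove that if the original set is \gbts, every entailed query with $q$ atoms is derived by at most $2q$ applications of these rules. Exhaustive search then yields all three upper bounds. As in PatSat, the knowledge base is processed before the query is considered. The only result this part takes from the literature is the soundness and completeness of forward chaining.

Secondly, we simplify the lower bound for bounded arity. Like \citet{rtbm14}, we take hardness for data complexity and for unbounded arity from \citet{cgk13}. For bounded arity, we replace the simulation of an alternating Turing machine by the observation that reification preserves \gbts.

\citet{rtbm14} also classify several syntactic subclasses of \gbts. We do not revisit that separate contribution.

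\paragraph{Paper Organization}
Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:gbts} recalls the \gbts class and states the theorem. The upper bounds are proved in Section~\ref{sec:algo} and the lower bounds in Section~\ref{sec:lower}. Section~\ref{sec:related} discusses earlier work and the ideas we take from it.

\section{Preliminaries}\label{sec:prelim}

A \emph{term} is a variable or a constant. A \emph{fact} is a finite set of atoms over terms, read as the existential closure of their conjunction. A Boolean conjunctive query, or simply \emph{query}, is an object of the same kind. For a fact $A$, we write $\vars{A}$ for its set of variables and $|A|$ for its number of atoms. The number of symbol occurrences in any object is denoted by $\|\cdot\|$.

A \emph{homomorphism} from $A$ to $B$ is a substitution $\pi$ of $\vars{A}$ such that $\pi(A) \subseteq B$. If there is one, $A$ \emph{maps} to $B$. We say that $\pi$ \emph{fixes} a set of variables $X$ if $\pi(x)=x$ for all $x \in X \cap \vars{A}$.

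\begin{definition}[Existential Rule]
Any two facts $B$ and $H$ define a \emph{rule} $R = B \to H$, with \emph{body} $B$ and \emph{head} $H$. The variables of $B$ are universally quantified, and the other variables of $H$ are existentially quantified. The \emph{frontier} of $R$ is $\fr{R} = \vars{B} \cap \vars{H}$. Rules that differ only by a bijective renaming of variables are identified.
\end{definition}

\begin{definition}[Rule Application, Derivation]
Let $\pi$ be a homomorphism from the body of a rule $R$ to a fact. \emph{Applying} $R$ by $\pi$ \emph{produces} a copy of its head in which each frontier variable $x$ is replaced by $\pi(x)$, and the existential variables by distinct fresh variables. For a rule set $\R$, an \emph{$\R$-derivation} of \emph{length} $\ell$ from $F$ is a sequence $F=F_0,F_1,\dots,F_\ell$ such that $F_i = F_{i-1} \cup A_i$, where $A_i$ is produced by applying some $R_i \in \R$ to $F_{i-1}$ by some $\pi_i$. Its \emph{result} is $F_\ell$. We also put $A_0=F$.
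\end{definition}

A \emph{knowledge base} $\K=(F,\R)$ consists of a fact and a finite set of rules. Given $\K$ and a query $Q$, the problem \BCQ asks whether $\K \models Q$ in first-order logic. The following result is classical \citep{bv84,blms11}.

\begin{theorem}[Forward Chaining]\label{thm:chase}
$(F,\R) \models Q$ if and only if $Q$ maps to the result of some $\R$-derivation from $F$.
\end{theorem}

For \emph{combined} complexity the input is $(F,\R,Q)$. For \emph{data} complexity it is $F$ alone, and for \emph{query} complexity it is $Q$ alone. As usual, an upper bound must hold for every choice of the fixed components, and a lower bound for some choice.

\section{Greedy Sets of Rules}\label{sec:gbts}

\begin{definition}[Greedy Derivation, \gbts]
A derivation $F_0,\dots,F_\ell$ is \emph{greedy} if for each $1 \le i \le \ell$ there is $0 \le j<i$ such that every variable in $\pi_i(\fr{R_i})$ belongs to $\vars{F_0} \cup \vars{A_j}$. A rule set $\R$ is \gbts if all $\R$-derivations, from all facts, are greedy.
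\end{definition}

We can now state the theorem of \citet{rtbm14} that we reprove. That the input rule set is \gbts is a promise, which an algorithm does not have to check.

\begin{theorem}[Complexity of \gbts]\label{thm:main}
\BCQ under \gbts rule sets is
\begin{enumerate}
\item \TwoExp-complete for combined complexity, both with unbounded predicate arity and with arity at most two;
\item \ExpTime-complete for data complexity;
\item \NP-complete for query complexity.
\end{enumerate}
\end{theorem}

\section{An Algorithm for \gbts: Bounded Composition}\label{sec:algo}

We start with an outline. The facts $A_i$ of a greedy derivation form a tree, but information travels through this tree in all directions, and the image of a rule body may be spread over many nodes. We will enlarge each $A_i$ to a fact $D_i$ of bounded size, which contains as much as one composed rule can obtain from the parent node. By maximality, later nodes have nothing to report to $D_i$. Each node then follows from its parent alone, so the nodes that the query does not need can be removed or bypassed.

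\subsection{Closing the Rule Set}

Fix $\K=(F,\R)$. We assume that $F$ has no variables, since replacing them by new constants does not affect entailment. All facts in this section, except the query, use only the predicates and constants of $\K$. Let $n=\|\K\|$, let $m$ be the largest number of atoms in a rule body of $\R$ (both taken to be at least $1$), and let $w$ be the largest arity in $\K$. We put
\[
M=\bigl(1+n(2n+mw)^w\bigr)^m \qquad\text{and}\qquad N=n+mM .
\]
A fact is \emph{small} if it has at most $N$ atoms, and a rule is small if its body and head are. In particular, $F$ and the rules of $\R$ are small.

\begin{definition}[Bounded Closure]
A rule $B \to H$ \emph{follows in $k$ steps} from a rule set $\mathcal S$ if $H$ maps to the result of an $\mathcal S$-derivation of length at most $k$ from $B$, by a homomorphism that fixes the frontier of $B \to H$. The \emph{bounded closure} $\R^*$ is the least superset of $\R$ that contains every small rule following from it in two steps.
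\end{definition}

\begin{algorithm}[ht]
\KwData{A knowledge base $\K=(F,\R)$ with $\R$ \gbts, and a query $Q$.}
\KwResult{\textsc{yes} if $\K \models Q$, \textsc{no} otherwise.}
$\R^* := \R$\;
\While{some small rule $R \notin \R^*$ follows from $\R^*$ in two steps}{add $R$ to $\R^*$\;}
\Return{\textup{whether $Q$ maps to the result of an $\R^*$-derivation of length $\le 2|Q|$ from $F$}}\;
\caption{Entailment by bounded composition}\label{algo}
\end{algorithm}

We will show that Algorithm~\ref{algo} is correct. Two-step derivations are needed only in the following form.

\begin{property}[Composition]\label{prop:comp}
If $P \to D$ and $D \to B$ are in $\R^*$ and $\vars{P} \cap \vars{B} \subseteq \vars{D}$, then $P \cup D \cup B$ is the result of an $\R^*$-derivation of length two from $P$.
\end{property}

\begin{proof}
Apply both rules by the identity. At each step the existential variables have not occurred before, so they can keep their names.
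\end{proof}

\subsection{Stable Extensions}

A rule of $\R$ inspects at most $m$ atoms at a time. This suggests the following way of comparing facts.

\begin{definition}[Local Mapping, Stability]
Let $X$ be a set of variables. We write $A \preceq_X B$ if every subset of $A$ with at most $m$ atoms maps to $B$ by a homomorphism that fixes $X$. A fact $D$ is \emph{stable on} $X \subseteq \vars{D}$ if $B \preceq_X D$ whenever $D \to B$ is in $\R^*$.
\end{definition}

The relation $\preceq_X$ is transitive, since a substitution cannot increase the number of atoms. It is implied by inclusion, and it implies $\preceq_Y$ for every $Y \subseteq X$.

\begin{lemma}[Gluing]\label{lem:glue}
Let $U$ and $D$ be facts and let $Y=\vars{U} \cap \vars{D}$. If $D \preceq_Y U$, then $U \cup D \preceq_X U$ for every $X \subseteq \vars{U}$.
\end{lemma}

\begin{proof}
Let $S \subseteq U \cup D$ have at most $m$ atoms, and take a homomorphism from $S \cap D$ to $U$ that fixes $Y$. It moves no variable of $U$. Extended by the identity on $\vars{U}$, it maps $S$ to $U$.
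\end{proof}

The next lemma is the key step. In its statement, \emph{fresh} variables avoid $\vars{P}$ and any other finite set given in advance.

\begin{lemma}[Stable Extension]\label{lem:ext}
Let $P \to A$ be in $\R^*$, let $X=\vars{A}$, and assume $|A| \le n$ and $|X| \le n$. There is a fact $D \supseteq A$, whose variables outside $X$ are fresh, such that
\[
\text{\textup{(a)} } P \to D \text{ is in } \R^*,\qquad
\text{\textup{(b)} } P \preceq_X D,\qquad
\text{\textup{(c)} } D \text{ is stable on } X .
\]
\end{lemma}

\begin{proof}
Consider the facts with at most $m$ atoms, up to bijective renaming of the variables outside $X$. They can all be written with $n$ predicates, $n$ constants, the variables of $X$ and $mw$ further variables. Hence there are at most $M$ classes. Choose one \emph{representative} of each class, in such a way that its variables outside $X$ are fresh and occur in no other representative.

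Call \emph{candidate} any union of $A$ with some of the representatives. A candidate has at most $n+mM$ atoms, so it is small. Let $D$ be maximal under inclusion among the candidates that satisfy (a). It exists because $A$ is such a candidate.

Let $D \to B$ be in $\R^*$. We may rename its existential variables so that they do not occur in $P$, as this has no effect on whether $B \preceq_X D$. We claim that
\[
P \cup B \preceq_X D .
\]
Let $S \subseteq P \cup B$ have at most $m$ atoms, and let $S'$ be its representative. It suffices to show that $S' \subseteq D$. If this fails, then $S'$ is not one of the representatives that form $D$, so it shares only variables of $X$ with $D$. The renaming of $S'$ into $S$ and the identity on $\vars{D}$ thus combine into a homomorphism from $D \cup S'$ to $P \cup D \cup B$. This homomorphism fixes $X$, which contains the frontier of the small rule $P \to D \cup S'$. By Property~\ref{prop:comp}, that rule is in $\R^*$, which contradicts the maximality of $D$.

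The claim gives (c). It also gives (b), by taking $B=D$, since $D \to D$ follows in zero steps.
\end{proof}

\subsection{From Greedy Derivations to Shortcut Trees}

\begin{definition}[Shortcut Tree]
A \emph{shortcut tree} $\T$ is a finite rooted tree whose nodes are labeled by facts, with root labeled by $F$, such that:
\begin{enumerate}
\item if a node labeled $P$ has a child labeled $D$, then $P \to D$ is in $\R^*$;
\item for each variable, the nodes in whose labels it occurs form a connected set (\emph{running intersection}).
\end{enumerate}
The union of all labels is denoted by $\atoms{\T}$.
\end{definition}

\begin{property}[Simulation]\label{prop:sim}
For every greedy $\R$-derivation $F_0,\dots,F_\ell$ from $F$, there is a shortcut tree $\T$ with $F_\ell \subseteq \atoms{\T}$.
\end{property}

\begin{proof}
Let $X_i=\vars{A_i}$. Each $A_i$ is $F$ or the image of a rule head, so $|A_i| \le n$ and $|X_i| \le n$. Starting from the root, we add nodes labeled $D_0,\dots,D_\ell$, where $D_i \supseteq A_i$ is stable on $X_i$. The variables of $D_i$ outside $X_i$ are chosen to occur neither in $F_\ell$ nor in earlier labels. Writing $U_i=D_0 \cup \dots \cup D_i$, so that $F_i \subseteq U_i$, we maintain the invariant
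\begin{equation}\label{eq:inv}
U_i \preceq_{X_k} D_k \qquad \text{for all } k \le i .
\end{equation}
We obtain $D_0$ by applying Lemma~\ref{lem:ext} to $F \to F$, and attach it below the root. The invariant is trivial for $i=0$.

Let $i \ge 1$, and let $Y$ be the set of variables in $\pi_i(\fr{R_i})$. The other variables of $A_i$ are created at step $i$, so $Y = X_i \cap \vars{U_{i-1}}$. The derivation is greedy and $F$ has no variables, so $Y \subseteq X_j$ for some $j<i$.

\emph{Adding the node.} The set $\pi_i(\body{R_i}) \subseteq U_{i-1}$ has at most $m$ atoms. By the invariant, it maps to $D_j$ by a homomorphism $g$ that fixes $X_j$. Thus $R_i$ can be applied to $D_j$ by $g \circ \pi_i$, which agrees with $\pi_i$ on $\fr{R_i}$. This application produces $A_i$, up to the names of the variables outside $Y$. Hence the small rule $D_j \to A_i$, whose frontier is $Y$, follows in one step and is in $\R^*$. We apply Lemma~\ref{lem:ext} to this rule, and attach the resulting fact $D_i$ below $D_j$. Then $D_j \to D_i$ is in $\R^*$, and $\vars{D_i} \cap \vars{U_{i-1}} = Y \subseteq \vars{D_j}$. So we still have a shortcut tree.

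\emph{Checking the invariant.} Recall that $Y \subseteq X_i \cap X_j$. We have
\begin{align*}
D_i &\preceq_Y D_j \subseteq U_{i-1} && \text{by stability of $D_j$,}\\
U_{i-1} &\preceq_Y D_j \preceq_Y D_i && \text{by the invariant and Lemma~\ref{lem:ext}(b).}
\end{align*}
Lemma~\ref{lem:glue} therefore applies to $U_i=U_{i-1} \cup D_i$ in both directions. From the first line we get $U_i \preceq_{X_k} U_{i-1} \preceq_{X_k} D_k$ for $k<i$. From the second we get $U_i \preceq_{X_i} D_i$. This proves \eqref{eq:inv}.
\end{proof}

\subsection{Querying Shortcut Trees}

\begin{property}[Pruning]\label{prop:prune}
If $Q$ maps to $\atoms{\T}$ for some shortcut tree $\T$, then $Q$ maps to the result of an $\R^*$-derivation of length at most $2|Q|$ from $F$.
\end{property}

\begin{proof}
Choose such a tree $\T$ with as few nodes as possible, and a homomorphism from $Q$ to $\atoms{\T}$. For each atom of $Q$, mark one node whose label contains its image.

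Let $v$ be an unmarked node other than the root. It is not a leaf, since it could then be deleted. Suppose that it has exactly one child, and let $P$, $D$ and $B$ be the labels of its parent, of $v$ and of its child. By running intersection, $\vars{P} \cap \vars{B} \subseteq \vars{D}$, so $P \to B$ is in $\R^*$ by Property~\ref{prop:comp}. Deleting $v$ and attaching its child to its parent preserves running intersection and keeps all marked nodes, which contradicts minimality. Hence $v$ has at least two children.

Apart from the root, there are thus at most $|Q|$ marked nodes, which include all leaves, and at most $|Q|$ unmarked nodes, since a tree has fewer branching nodes than leaves. List the nodes so that parents precede children. By running intersection, a variable that occurs in a label $D$ but not in its parent's label $P$ occurs in no earlier label. We can therefore apply the rules $P \to D$ in this order, by the identity, keeping the names of the existential variables. This derives $\atoms{\T}$ from $F$ in at most $2|Q|$ steps.
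\end{proof}

The correctness of Algorithm~\ref{algo} now follows.

\begin{theorem}[Short Derivations]\label{thm:short}
Let $\K=(F,\R)$, where $F$ has no variables and $\R$ is \gbts. A query $Q$ is entailed by $\K$ if and only if it maps to the result of an $\R^*$-derivation of length at most $2|Q|$ from $F$.
\end{theorem}

\begin{proof}
$(\Leftarrow)$ A rule $B \to H$ that follows in two steps from a rule set is a logical consequence of that set. This is Theorem~\ref{thm:chase}, with the variables of $B$ read as new constants. By induction, $\R$ entails every rule of $\R^*$. Since $(F,\R^*) \models Q$, we get $\K \models Q$.

$(\Rightarrow)$ By Theorem~\ref{thm:chase}, $Q$ maps to the result of an $\R$-derivation from $F$. This derivation is greedy, and we conclude by Properties~\ref{prop:sim} and~\ref{prop:prune}.
\end{proof}

\subsection{Complexity Analysis}

\begin{proof}[Proof of the upper bounds of Theorem~\ref{thm:main}]
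Since $w \le n \le N$, a small rule can be written, after renaming its variables, as a word of length $\poly(N)$. There are thus $2^{\poly(N)}$ small rules. To test whether one of them follows in two steps from the current set, we try all choices of at most two rules and three substitutions, each of size $\poly(N)$. Every iteration of the loop adds a small rule, so $\R^*$ is computed in time $2^{\poly(N)}$.

An $\R^*$-derivation of length at most $2|Q|$ from $F$, together with a homomorphism from $Q$ to its result, is a certificate of size $\poly(N,\|Q\|)$. It can be checked in time polynomial in its size and that of $\R^*$. Trying all certificates, Algorithm~\ref{algo} runs in time $2^{\poly(N,\|Q\|)}$. It remains to estimate $N$.
\begin{itemize}
\item \emph{Combined complexity.} Since $m,w \le n$, we have $N \le 2^{\poly(n)}$. The problem is in \TwoExp.
\item \emph{Data complexity.} We first delete the atoms of $F$ whose predicate occurs neither in $\R$ nor in $Q$, which does not affect entailment. Then $m$ and $w$ are bounded by constants, and $N$ is polynomial in $n$. The problem is in \ExpTime.
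\item \emph{Query complexity.} Both $N$ and $\R^*$ are fixed, so a certificate can be guessed and checked in time polynomial in $\|Q\|$. The problem is in \NP.\qedhere
\end{itemize}
\end{proof}

Note that Theorem~\ref{thm:short} needs only one greedy derivation witnessing the entailment. The upper bounds therefore also hold for the larger class of \emph{weakly} \gbts rule sets of \citet{lr23}, for which every fact derivable from a variable-free fact has some greedy derivation.

\section{Matching Lower Complexity Bounds}\label{sec:lower}

\subsection{Query Complexity, Data Complexity and Unbounded Arity}

\NP-hardness for query complexity needs no rules. Let $F$ consist of the atoms $e(a,b)$ for distinct constants $a,b \in \{1,2,3\}$. A graph, written as a query with one variable per vertex and one $e$-atom per edge, maps to $F$ if and only if it is $3$-colorable.

The next two bounds are inherited from weakly guarded rules. The \emph{affected} predicate positions of a rule set form the least set with the following property: a position at which a rule head has a variable $x$ is affected if all occurrences of $x$ in the body, of which there may be none, are at affected positions. The set is \emph{weakly guarded} if each rule body has an atom, its \emph{guard}, containing all variables of that body that occur in it only at affected positions.

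\begin{theorem}[{\citealp[Section~4]{cgk13}}]\label{thm:cgk}
\BCQ under weakly guarded rule sets of unbounded arity is \TwoExp-hard. It is \ExpTime-hard for some fixed weakly guarded rule set and fixed query.
\end{theorem}

As observed by \citet{bmrt11}, weakly guarded sets are \gbts. Indeed, by induction on a derivation, variables outside $\vars{F_0}$ occur only at affected positions. Every body variable that $\pi_i$ maps to such a variable thus belongs to the guard of $R_i$, and the image of the guard lies in a single $A_j$ with $j<i$. Both bounds of Theorem~\ref{thm:cgk} therefore hold for \gbts.

\subsection{Combined Complexity with Bounded Arity}

\begin{definition}[Reification]
Take a new unary predicate $p^\circ$ for each predicate $p$, and new binary predicates $\mathit{arg}_1,\mathit{arg}_2,\dots$ The fact $G^\circ$ is obtained from a fact $G$ by replacing each atom $p(t_1,\dots,t_r)$ by
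\begin{equation}\label{eq:reif}
p^\circ(z),\ \mathit{arg}_1(z,t_1),\ \dots,\ \mathit{arg}_r(z,t_r),
\end{equation}
with a new variable $z$ for each atom. The set $\R^\circ$ consists of the rules $B^\circ \to H^\circ$ for $B \to H$ in $\R$. The new variables of $B^\circ$ and $H^\circ$ are distinct, so frontiers are unchanged.
\end{definition}

\begin{property}[Reification Preserves \gbts]\label{prop:reif}
$(F,\R) \models Q$ if and only if $(F^\circ,\R^\circ) \models Q^\circ$. Moreover, if $\R$ is \gbts, then so is $\R^\circ$.
\end{property}

\begin{proof}
For an arbitrary fact $E$, let $\dec{E}$ be the set of atoms $p(t_1,\dots,t_r)$ such that $E$ contains the atoms \eqref{eq:reif} for some term $z$. We make two observations.
\begin{enumerate}
\item[(i)] By definition, the homomorphisms from a fact $G$ to $\dec{E}$ are exactly the restrictions to $\vars{G}$ of the homomorphisms from $G^\circ$ to $E$.
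\item[(ii)] Let $A'$ be produced by applying $B^\circ \to H^\circ$ to $E$ by $\pi$. Let $A$ be produced by applying $B \to H$ to $\dec{E}$ by the restriction of $\pi$, with the same fresh variables. Then $\vars{A} \subseteq \vars{A'}$ and $\dec{A'}=A$. The first argument of each atom of $A'$ is fresh, so $\dec{E \cup A'}=\dec{E} \cup A$.
\end{enumerate}
Hence $\mathrm{dec}$ turns each $\R^\circ$-derivation from $E$ into an $\R$-derivation from $\dec{E}$ with the same frontier images. Every $\R$-derivation from $\dec{E}$ arises in this way, up to the names of the fresh variables.

Since $\dec{F^\circ}=F$, the equivalence follows from Theorem~\ref{thm:chase} and from (i) with $G=Q$. If $\R$ is \gbts, each decoded derivation is greedy. So is the derivation it comes from, because $\vars{\dec{E}} \subseteq \vars{E}$ and $\vars{A} \subseteq \vars{A'}$ at each step. As $E$ is arbitrary, $\R^\circ$ is \gbts.
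\end{proof}

Reification takes polynomial time and yields predicates of arity at most two. It thus carries \TwoExp-hardness over to this case, which completes the proof of Theorem~\ref{thm:main}.

\section{Related Work}\label{sec:related}

\subsection{Patterns and the PatSat Algorithm}

The closest work is the original proof \citep{bmrt11,tbmr12,rtbm14}, to which we owe three ideas. The tree of Property~\ref{prop:sim} is modeled on their derivation tree. The representatives of Lemma~\ref{lem:ext} play the role of the partial matches stored in their patterns. They also saturate a set of derived implications, and they remark that these can be read as entailed existential rules.

The difference is that we admit all small rules, and ask only for \emph{some} maximal extension of each $A_i$. Since the derived objects are ordinary rules, shared variables do the work of fusions, natural bijections and links. Since a stable label never changes, no joins have to be propagated. Since any maximal extension will do, there is no need to prove that saturation is monotone or that most informative rules are unique. Finally, composition also collapses long branches. This removes the blocked tree, the atom-term partition trees and their validation procedure.

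\citet{rtbm14} also translate \gbts into weakly frontier-guarded rules. A proof along that route still needs a decision procedure for the target class. Moreover, the translation uses a predicate whose arity grows with the data, so it does not give the data complexity as it stands. A search for finite countermodels would fail, because \gbts is not finitely controllable \citep{ot26}.

\subsection{Saturation and Linearization of Guarded Rules}

Deriving new rules by composition is an established method for guarded rules \citep{mar12,grs14,kap19,bbgkm22}, mostly used to obtain Datalog rewritings. We borrow the word ``shortcut'' from \citet{bbgkm22}. \citet{grs14} reach frontier-guarded and weakly frontier-guarded rules through further translations. \citet{bbc18} rewrite frontier-guarded rules by collecting entailed Datalog rules of a restricted form, and prove completeness by gluing structures along guarded sets, an argument related to Property~\ref{prop:sim}.

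Making each node depend on its parent alone is the idea of \emph{linearization} \citep{gmp14}. \citet{ab26} combine it with saturation for guarded rules. They prove completeness through two special forms of forward chaining, and then solve query entailment for linear rules. Shortening the non-branching paths above the image of a query goes back to \citet{jk84}. In our proof, a single closure serves for saturation, linearization and path shortening, and the rules need no guards.

\subsection{Bounded Homomorphisms and Reification}

Relations like $\preceq_X$, which require all parts of bounded size to map homomorphically, are a standard tool, used for instance for conservative extensions by \citet{jlm22}. Reification is standard as well \citep[see, e.g.,][]{cdl98}. It destroys guards, and the point of Property~\ref{prop:reif} is that it preserves greediness. The longer reduction of \citet{rtbm14} establishes more than Theorem~\ref{thm:main} requires, namely hardness for bounded-arity rules with a single frontier variable. Our reduction does not give that refinement.

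\section{Conclusion}

We have reproved the combined, data and query complexity of Boolean conjunctive query entailment under \gbts. The upper bounds all come from one statement: once a \gbts rule set is closed under composition up to size $N$, every entailed query has a derivation whose length is linear in the query. Algorithm~\ref{algo} is worst-case optimal, but it enumerates all small rules and is not meant to be implemented as it stands. A natural next step is to generate only those compositions that Lemma~\ref{lem:ext} and Properties~\ref{prop:sim} and~\ref{prop:prune} use, and to compare the result with existing saturation procedures.

\begin{thebibliography}{99}

\bibitem[Amarilli and Benedikt(2026)]{ab26}
Amarilli, A., \& Benedikt, M. (2026). Tighter bounds for query answering with guarded TGDs. \emph{Logical Methods in Computer Science}. arXiv:2212.11362.

\bibitem[Baget et~al.(2011a)]{blms11}
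Baget, J.-F., Lecl\`ere, M., Mugnier, M.-L., \& Salvat, E. (2011a). On rules with existential variables: Walking the decidability line. \emph{Artificial Intelligence}, 175(9--10), 1620--1654.

\bibitem[Baget et~al.(2011b)]{bmrt11}
Baget, J.-F., Mugnier, M.-L., Rudolph, S., \& Thomazo, M. (2011b). Walking the complexity lines for generalized guarded existential rules. In \emph{Proc.\ IJCAI 2011}, 712--717.

\bibitem[B\'ar\'any et~al.(2018)]{bbc18}
B\'ar\'any, V., Benedikt, M., \& ten Cate, B. (2018). Some model theory of guarded negation. \emph{Journal of Symbolic Logic}, 83(4). arXiv:2005.06299.

\bibitem[Beeri and Vardi(1981)]{bv81}
Beeri, C., \& Vardi, M.~Y. (1981). The implication problem for data dependencies. In \emph{Proc.\ ICALP 1981}.

\bibitem[Beeri and Vardi(1984)]{bv84}
Beeri, C., \& Vardi, M.~Y. (1984). A proof procedure for data dependencies. \emph{Journal of the ACM}, 31(4), 718--741.

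\bibitem[Benedikt et~al.(2022)]{bbgkm22}
Benedikt, M., Buron, M., Germano, S., Kappelmann, K., \& Motik, B. (2022). Rewriting the infinite chase. \emph{Proceedings of the VLDB Endowment}, 15.

\bibitem[Cal\`{\i} et~al.(2013)]{cgk13}
Cal\`{\i}, A., Gottlob, G., \& Kifer, M. (2013). Taming the infinite chase: Query answering under expressive relational constraints. \emph{Journal of Artificial Intelligence Research}, 48, 115--174.

\bibitem[Calvanese et~al.(1998)]{cdl98}
Calvanese, D., De Giacomo, G., \& Lenzerini, M. (1998). On the decidability of query containment under constraints. In \emph{Proc.\ PODS 1998}.

\bibitem[Gottlob et~al.(2014a)]{gmp14}
Gottlob, G., Manna, M., \& Pieris, A. (2014a). Polynomial combined rewritings for existential rules. In \emph{Proc.\ KR 2014}.

\bibitem[Gottlob et~al.(2014b)]{grs14}
Gottlob, G., Rudolph, S., \& \v{S}imkus, M. (2014b). Expressiveness of guarded existential rule languages. In \emph{Proc.\ PODS 2014}, 27--38.

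\bibitem[Johnson and Klug(1984)]{jk84}
Johnson, D.~S., \& Klug, A.~C. (1984). Testing containment of conjunctive queries under functional and inclusion dependencies. \emph{Journal of Computer and System Sciences}, 28(1), 167--189.

\bibitem[Jung et~al.(2022)]{jlm22}
Jung, J.~C., Lutz, C., \& Marcinkowski, J. (2022). Conservative extensions for existential rules. In \emph{Proc.\ KR 2022}.

\bibitem[Kappelmann(2019)]{kap19}
Kappelmann, K. (2019). Decision procedures for guarded logics. arXiv:1911.03679.

\bibitem[Lyon and Rudolph(2023)]{lr23}
Lyon, T.~S., \& Rudolph, S. (2023). Derivation-graph-based characterizations of decidable existential rule sets. arXiv:2307.08481.

\bibitem[Marnette(2012)]{mar12}
Marnette, B. (2012). Resolution and Datalog rewriting under value invention and equality constraints. arXiv:1212.0254.

\bibitem[Ostropolski-Nalewaja and Thomazo(2026)]{ot26}
Ostropolski-Nalewaja, P., \& Thomazo, M. (2026). Bounded treewidth rulesets are not finitely controllable. arXiv:2611.27461.

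\bibitem[Rudolph et~al.(2014)]{rtbm14}
Rudolph, S., Thomazo, M., Baget, J.-F., \& Mugnier, M.-L. (2014). Worst-case optimal query answering for greedy sets of existential rules and their subclasses. arXiv:1412.4485.

\bibitem[Thomazo et~al.(2012)]{tbmr12}
Thomazo, M., Baget, J.-F., Mugnier, M.-L., \& Rudolph, S. (2012). A generic querying algorithm for greedy sets of existential rules. In \emph{Proc.\ KR 2012}.

\end{thebibliography}

\end{document}
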